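\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algpseudocode}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\range}{\operatorname{range}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\T}{^{\mathsf T}}
\title{Simple Error Analysis of Randomized Preconditioned HOSVD\\ via Test Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized preconditioning speeds up the higher-order singular value decomposition (HOSVD) and its sequential variant (STHOSVD), at the price of discarding the singular directions of a sketch that fall below a numerical threshold. Chen and Yang proved that this adds to the classical tail-energy bound only a term quadratic in the threshold and in the embedding distortion. We give a short, self-contained proof of their theorem, with the same hypotheses, constant and probability. Each singular value of an unfolding is estimated on a single test vector, so that completing a scalar square takes the place of the block decomposition, resolvent estimate and Schur complement of the original argument. The computation also yields a sharper bound under a weaker separation condition. We then treat mixed precision. A column scaling shortens the proof of the tensor bound and removes its relative $O(\sqrt{u_\ell})$ correction, where $u_\ell$ is the unit roundoff of the lower precision, and the test vector recovers the explicit single-mode estimate with unchanged constants.
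\end{abstract}

\section{Introduction}\label{sec:introduction}

The truncated higher-order singular value decomposition (HOSVD)~\cite{DLMV2000} and its sequential variant (STHOSVD)~\cite{VVM2012} build a Tucker approximation from one dominant singular subspace per mode. Their squared error is at most the sum of the tail energies of the unfoldings. Since the unfoldings are very wide, most of the running time goes into finding these subspaces.

Randomization can lower this cost in two ways. Minster et al.~\cite{MSK2020} apply randomized range finding~\cite{HMT2011} to each mode, so that the sketch itself supplies an approximate subspace. Chen and Yang~\cite{CY2026} use the sketch as a preconditioner, in the manner of randomized least-squares solvers~\cite{RT2008,LSRN}, and then extract the subspace from the unfolding. In exact arithmetic, their algorithms RP-HOSVD and RP-STHOSVD lose information only by dropping the sketch singular values that do not exceed a threshold $\epsilon_j$. Their main theorem~\cite[Theorem~3.1]{CY2026} states that, for a sketch of distortion $\eta$ and a threshold separated from the target singular values, a mode of target rank $r_j$ adds at most $2r_j\eta^2\epsilon_j^2/(1-\eta)$ to the classical bound.

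The delicate part of this theorem is the factor $\eta^2$. The only proof we know of is the original one. It rests on a perturbation lemma~\cite[Lemma~4.4]{CY2026}, which completes orthonormal bases on both sides of the unfolding, partitions the large Gram matrix, and dominates it by a block diagonal matrix through a resolvent estimate and a Schur complement.

Can the factor $\eta^2$ be seen directly? We show that it can. Suppose that a unit vector has a component of length $\xi$ in the discarded directions. The squared norm of its image gains a cross term proportional to $\eta\xi$, because the retained and discarded directions are orthogonal after sketching. It also loses a term proportional to $\xi^2$, because the discarded directions carry little energy. The net gain is a concave quadratic in $\xi$ whose maximum is proportional to $\eta^2$. For a suitable test vector this calculation, displayed in~\eqref{eq:key}, is the entire perturbation argument, and it gives the constant of~\cite{CY2026}.

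We also reprove the mixed-precision bounds of~\cite{CY2026}. The tensor bound~\cite[Theorem~3.2]{CY2026} has a relative $O(\sqrt{u_\ell})$ correction and an additive $O(u_\ell)$ term. Measuring the rounding errors after the preconditioner has been undone gives a shorter proof in which only the additive term appears. The explicit single-mode estimate~\cite[Theorem~5.1]{CY2026} follows from~\eqref{eq:key}. The backward stability result in the appendix of~\cite{CY2026} is a separate statement, which we do not revisit.

Sect.~\ref{sec:preliminaries} fixes notation and collects standard facts. Sect.~\ref{sec:tensor} states the tensor bounds and reduces them to one mode. Sect.~\ref{sec:matrix} gives the test vector argument, which completes the proof of the main theorem. Sect.~\ref{sec:mixed} treats mixed precision, and Sect.~\ref{sec:conclusions} concludes.

\section{Preliminaries}\label{sec:preliminaries}

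\subsection{Tail energies and Tucker approximation}

Singular values are listed in decreasing order, and $\tau_{r+1}^2(H)=\sum_{i>r}\sigma_i^2(H)$. If $v_1,\ldots,v_r$ are orthonormal and $\widehat P_r=\sum_{i=1}^r v_iv_i\T$, then Pythagoras' theorem gives
\begin{equation}\label{eq:excess}
 \norm{H-H\widehat P_r}_F^2
 =\tau_{r+1}^2(H)+\sum_{i=1}^r\bigl(\sigma_i^2(H)-\norm{Hv_i}_2^2\bigr).
\end{equation}
The Courant--Fischer theorem~\cite[Sect.~4.2]{HJ2013} expresses $\sigma_i(C)$ as the maximum, over $i$-dimensional subspaces, of the minimum of $\norm{Cz}_2$ on their unit vectors. Consequently, for nondecreasing $f$,
\begin{equation}\label{eq:monotone}
 \norm{Bz}_2\le f(\norm{Cz}_2)\ \text{ for all unit }z
 \quad\Longrightarrow\quad
 \sigma_i(B)\le f(\sigma_i(C))\ \text{ for all }i.
\end{equation}

Let $A_j$ be the mode-$j$ unfolding of $\mathcal A\in\R^{n_1\times\cdots\times n_d}$. Orthonormal factors $U_j\in\R^{n_j\times r_j}$ define commuting orthogonal projectors $\Pi_j\mathcal X=\mathcal X\times_j(U_jU_j\T)$ and the Tucker approximation $\widehat{\mathcal A}=\Pi_d\cdots\Pi_1\mathcal A$. The mode-$j$ unfolding of $\mathcal A\times_1U_1\T\cdots\times_{j-1}U_{j-1}\T$ equals $A_jW_j$, where $W_j$ is a Kronecker product of $U_1,\ldots,U_{j-1}$ and identity matrices, and so has orthonormal columns. HOSVD computes $U_j$ from $D_j=A_j$, and STHOSVD computes it from $D_j=A_jW_j$. In both cases~\cite{DLMV2000,VVM2012},
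\begin{equation}\label{eq:modes}
 \norm{\mathcal A-\widehat{\mathcal A}}_F^2
 \le\sum_{j=1}^d\norm{(I-U_jU_j\T)D_j}_F^2,
 \qquad \sigma_i(D_j)\le\sigma_i(A_j).
\end{equation}
Indeed, the terms of $\mathcal A-\widehat{\mathcal A}=\sum_j(I-\Pi_j)\Pi_{j-1}\cdots\Pi_1\mathcal A$ are mutually orthogonal and have norms $\norm{(I-U_jU_j\T)A_jW_j}_F$, which gives the first inequality. The second is~\eqref{eq:monotone} for $D_j\T$ and $A_j\T$.

\subsection{Subspace embeddings}

Let $0<\eta,\delta<1$. We say that $S\in\R^{s\times M}$ \emph{embeds} a subspace $\mathscr U\subseteq\R^M$ if
\begin{equation}\label{eq:ose}
 (1-\eta)\norm{p}_2^2\le\norm{Sp}_2^2\le(1+\eta)\norm{p}_2^2,
 \qquad p\in\mathscr U.
\end{equation}
A random $S$ is an $(\eta,\delta)$-oblivious subspace embedding (OSE) for dimension $k$ if it embeds each fixed subspace of dimension at most $k$ with probability at least $1-\delta$~\cite{Woodruff2014}. For an orthonormal basis $Q$ of $\mathscr U$, \eqref{eq:ose} says that $\norm{I-Q\T S\T SQ}_2\le\eta$. Hence it also controls inner products:
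\begin{equation}\label{eq:inner}
 |\ip{p}{q}-\ip{Sp}{Sq}|\le\eta\norm{p}_2\norm{q}_2,
 \qquad p,q\in\mathscr U.
\end{equation}

\section{Randomized Preconditioned HOSVDs}\label{sec:tensor}

\subsection{The algorithms}

Algorithm~\ref{alg:rp} is the randomized preconditioning (RP) procedure of~\cite{CY2026}. As in that paper, we always assume $\epsilon<\sigma_r(Y)$, so that at least $r$ directions are retained.

\begin{algorithm}[htbp]
\caption{The RP procedure of Chen and Yang~\cite{CY2026}}\label{alg:rp}
\begin{algorithmic}[1]
\Require $H\in\R^{M\times n}$, target rank $r$, test matrix $S\in\R^{s\times M}$, threshold $\epsilon\ge0$.
\Ensure Orthonormal vectors $v_1,\ldots,v_r\in\R^n$.
\State Set $Y=SH$.
\State Put the $t$ singular values of $Y$ exceeding $\epsilon$ in a diagonal matrix $\Sigma$, and their right singular vectors in $V\in\R^{n\times t}$. Set $T=V\Sigma^{-1}$.
\State Set $X=HT$ and $G=X\T X$, and compute the Cholesky factorization $G=R\T R$.
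\State \Return the leading right singular vectors $v_1,\ldots,v_r$ of $B=R\Sigma V\T$.
\end{algorithmic}
\end{algorithm}

For $j=1,\ldots,d$, RP-HOSVD and RP-STHOSVD run this procedure on $H=D_j\T$ with parameters $(r_j,S_j,\epsilon_j)$ and take the output as the columns of $U_j$. We write $B_j$ for the matrix $B$ at step $j$. The threshold $\epsilon_j$ may depend on $S_1,\ldots,S_j$, and conditions on computed quantities refer to the realized run. The mixed-precision procedure MP-RP evaluates the products $Y$, $X$ and $G$ with unit roundoff $u_\ell$; its rounding model is recalled in Sect.~\ref{sec:model}.

\subsection{Error bounds}

The first result is the main theorem of Chen and Yang~\cite[Theorem~3.1]{CY2026}.

\begin{theorem}[RP-HOSVD and RP-STHOSVD]\label{thm:tensor}
Let $S_1,\ldots,S_d$ be independent, with $S_j$ an $(\eta,\delta)$-OSE for dimension $n_j$, and let the thresholds satisfy $\epsilon_j^2\le\frac{1-\eta}{2}\sigma_{r_j}^2(B_j)$. In exact arithmetic, both algorithms satisfy, with probability at least $1-d\delta$,
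\begin{equation}\label{eq:tensor}
 \norm{\mathcal A-\widehat{\mathcal A}}_F^2
 \le\sum_{j=1}^d\tau_{r_j+1}^2(A_j)
 +\frac{2\eta^2}{1-\eta}\sum_{j=1}^d r_j\epsilon_j^2.
\end{equation}
The $j$-th term of the last sum may be omitted when all nonzero singular values of $S_jD_j\T$ exceed $\epsilon_j$.
\end{theorem}

\begin{proof}
The matrix $D_j$ is determined by the earlier steps, so it is independent of $S_j$. By a union bound, with probability at least $1-d\delta$ every $S_j$ embeds $\range(D_j\T)$. On this event, apply Theorem~\ref{thm:matrix} below to each $D_j\T$ and insert the results in~\eqref{eq:modes}.
\end{proof}

In the next result, as in~\cite{CY2026}, $O(\cdot)$ refers to $u_\ell\to0$ with the dimensions, $\eta$ and the bound on the sketch entries held fixed.

\begin{theorem}[Mixed precision]\label{thm:tensor-mp}
Draw the $S_j$ as in Theorem~\ref{thm:tensor}, with uniformly bounded entries, and use MP-RP with $\epsilon_j=O(\sqrt{u_\ell}\norm{D_j}_F)$. Suppose that each computed $G$ is positive definite. Then both algorithms satisfy, with probability at least $1-d\delta$,
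\begin{equation}\label{eq:tensor-mp}
 \norm{\mathcal A-\widehat{\mathcal A}}_F^2
 \le\sum_{j=1}^d\tau_{r_j+1}^2(A_j)+O(u_\ell)\norm{\mathcal A}_F^2.
\end{equation}
\end{theorem}

\begin{proof}
Repeat the preceding proof with Theorem~\ref{thm:mp} in place of Theorem~\ref{thm:matrix}, and use $\norm{D_j}_F\le\norm{\mathcal A}_F$.
\end{proof}

Positive definiteness of $G$ only asks that the Cholesky step succeed. The hypotheses of~\cite[Theorem~3.2]{CY2026} guarantee it, as we verify in Theorem~\ref{thm:mp-explicit}. Thus~\eqref{eq:tensor-mp} implies that theorem, in which the tail energies carry an extra factor $1+O(\sqrt{u_\ell})$.

\section{Bounding the Single-Mode Error via Test Vectors}\label{sec:matrix}

We now consider one run of Algorithm~\ref{alg:rp}. Write $P=VV\T$ for the projector onto the retained directions and $\widehat P_r=\sum_{i=1}^r v_iv_i\T$ for the projector onto the output.

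\subsection{What the procedure computes}

In exact arithmetic, $SX=YV\Sigma^{-1}$ has orthonormal columns. Hence $X$ has full column rank, $R$ exists and is invertible, and the row space of $B$ is $\range(P)$. Moreover, $X\Sigma V\T=HP$, so $B\T B=(HP)\T(HP)$. Therefore $v_1,\ldots,v_r$ are leading right singular vectors of $HP$, they lie in $\range(P)$, and
\begin{equation}\label{eq:ritz}
 \norm{Hv_i}_2=\sigma_i(HP)=\sigma_i(B),\qquad 1\le i\le r.
\end{equation}

\subsection{Projection error}

The following theorem contains~\cite[Theorem~4.3]{CY2026}.

\begin{theorem}\label{thm:matrix}
Suppose that $S$ embeds $\range(H)$. If $\epsilon^2<(1-\eta)\sigma_r^2(B)$, then
\begin{equation}\label{eq:matrix}
 \norm{H-H\widehat P_r}_F^2
 \le\tau_{r+1}^2(H)
 +\sum_{i=1}^r\frac{\eta^2\epsilon^2}{1-\eta-\epsilon^2/\sigma_i^2(B)}.
\end{equation}
In particular, the sum is at most $2r\eta^2\epsilon^2/(1-\eta)$ when $\epsilon^2\le\frac{1-\eta}{2}\sigma_r^2(B)$. If all nonzero singular values of $Y$ exceed $\epsilon$, then the left side of~\eqref{eq:matrix} equals $\tau_{r+1}^2(H)$.
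\end{theorem}

\begin{proof}
Put $\beta=\epsilon/\sqrt{1-\eta}$ and $\mu=\eta\beta$. For $x\in\range(P)$ and $y\in\ker(P)$, the SVD of $Y=SH$ shows that $\norm{Yy}_2\le\epsilon\norm{y}_2$ and $\ip{Yx}{Yy}=0$. By~\eqref{eq:ose} and~\eqref{eq:inner},
\begin{equation}\label{eq:two}
 \norm{Hy}_2\le\beta\norm{y}_2,\qquad
 \ip{Hx}{Hy}\le\mu\norm{Hx}_2\norm{y}_2.
\end{equation}

Fix $i\le r$ and let $\sigma=\sigma_i(HP)$, so that $\sigma>\beta$. By counting dimensions, the span of the first $i$ right singular vectors of $H$ contains a unit vector $z$ orthogonal to the first $i-1$ right singular vectors of $HP$. Split $z=x+y$ with $x=Pz$. Those $i-1$ vectors lie in $\range(P)$, so $x$ is orthogonal to them as well, and $\norm{Hx}_2^2\le\sigma^2\norm{x}_2^2=\sigma^2(1-\norm{y}_2^2)$. Expanding $\norm{Hx+Hy}_2^2$, using~\eqref{eq:two} and completing the square, we obtain
\begin{equation}\label{eq:key}
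 \sigma_i^2(H)\le\norm{Hz}_2^2
 \le\sigma^2+2\mu\sigma\norm{y}_2-(\sigma^2-\beta^2)\norm{y}_2^2
 \le\sigma^2+\frac{\mu^2}{1-\beta^2/\sigma^2}.
\end{equation}
By~\eqref{eq:excess} and~\eqref{eq:ritz}, summing over $i$ gives~\eqref{eq:matrix}.

If $\epsilon^2\le\frac{1-\eta}{2}\sigma_r^2(B)$, every denominator in~\eqref{eq:matrix} is at least $(1-\eta)/2$. If only zero singular values are discarded, then $Y(I-P)=0$, so $H=HP$ by~\eqref{eq:ose} and the sum in~\eqref{eq:excess} vanishes.
\end{proof}

This completes the proof of Theorem~\ref{thm:tensor}. For later use, observe that~\eqref{eq:key} was derived from~\eqref{eq:two} and $\sigma_i(HP)>\beta$ alone. It holds for any orthogonal projector $P$ and any $\beta,\mu\ge0$ with these properties.

\paragraph{Relation to earlier arguments.}
Two ideas above are taken from Chen and Yang: that orthogonality in the sketch makes $Hx$ and $Hy$ nearly orthogonal, and that it suffices to compare the leading singular values of $H$ and $HP$. The first is also the mechanism behind the $O(\eta^2)$ residual bound for sketched least squares; see~\cite[Appendix~C]{Epperly2025}. The simplification lies in the comparison. In~\cite{CY2026} it is carried out on $HH\T$, and the angle estimate must first be converted into a norm bound for one block of $H$ in adapted bases. We stay in $\R^n$, where the two inequalities in~\eqref{eq:two} bound terms of $\norm{Hz}_2^2$ as they stand. No adapted bases, matrix inequalities or auxiliary perturbation lemma are needed.

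The choice of $z$ is the usual one in proofs of the Courant--Fischer and Weyl theorems~\cite{HJ2013}, and~\eqref{eq:key} belongs to the classical family of quadratic residual bounds. Mathias~\cite{Mathias1998} and Li and Li~\cite{LL2005} bound eigenvalue changes by the squared norm of an off-diagonal block divided by a gap. Applied directly to $H\T H$, whose off-diagonal block has norm at most $\mu\sigma_1(HP)$, such a bound costs an extra factor $\sigma_1^2(HP)/\sigma_i^2(HP)$. The test vector avoids this factor because $\norm{Hx}_2\le\sigma_i(HP)$. Second-order bounds of relative type were given by Mathias and Stewart~\cite{MS1993} and by Drma\v{c} and Hari~\cite{DH1997}. Our proof uses none of these residual bounds.

\paragraph{Sharpness of the constant.}
The example used in~\cite{CY2026} to show that the order $\eta^2\epsilon^2$ is sharp also shows that~\eqref{eq:matrix} is asymptotically attained. Fix $0<h<1$ and take $r=1$,
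\[
 H=\begin{bmatrix}1&\eta h\\0&h\sqrt{1-\eta^2}\end{bmatrix},\qquad
 S=\begin{bmatrix}\sqrt{1-\eta^2}&-\eta\\0&1\end{bmatrix},\qquad
 \epsilon=h\sqrt{1-\eta^2}.
\]
The eigenvalues of $S\T S$ are $1\pm\eta$, and $Y=\sqrt{1-\eta^2}\diag(1,h)$, so $P=\diag(1,0)$ and $\sigma_1(B)=1$. As $\eta\to0$, the true excess $\sigma_1^2(H)-1$ and the sum in~\eqref{eq:matrix} are both asymptotic to $\eta^2\epsilon^2/(1-h^2)$. Letting $h^2$ increase to $1/2$ shows that the constant $2$ in Theorem~\ref{thm:matrix} cannot be lowered.

\section{Extension to Mixed Precision}\label{sec:mixed}

\subsection{The rounding model}\label{sec:model}

From here on, the letters in Algorithm~\ref{alg:rp}, together with $P$ and $\widehat P_r$, denote the quantities computed by MP-RP. We adopt the model of~\cite[Sect.~5.2]{CY2026}. The small high-precision operations are exact, $G$ is symmetric, and
\[
 Y=SH+E_s,\qquad X=HT+E_x,\qquad G=X\T X+E_g.
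\]
The errors obey the standard entrywise bounds~\cite{Higham2002}, with $\gamma_k=ku_\ell/(1-ku_\ell)$ and $ku_\ell<1$:
\begin{equation}\label{eq:rounding}
 |E_s|\le\gamma_{M+2}|S||H|,\qquad
 |E_x|\le\gamma_{n+2}|H||T|,\qquad
 |E_g|\le\gamma_{M+2}|X|\T|X|.
\end{equation}
Let $d_s,d_x,d_g$ be the spectral norms of the three right sides; they bound the spectral norms of $E_s,E_x,E_g$.

Two facts carry over from Sect.~\ref{sec:matrix}. If $G\succ0$, then $R$ is invertible and $v_1,\ldots,v_r\in\range(P)$. If $S$ embeds $\range(H)$, then $\sqrt{1-\eta}\norm{Hy}_2\le\norm{Yy}_2+\norm{E_sy}_2$, so
\begin{equation}\label{eq:beta}
 \norm{Hy}_2\le\beta\norm{y}_2\quad\text{for }y\in\ker(P),
 \qquad\text{where now }\ \beta=\frac{\epsilon+d_s}{\sqrt{1-\eta}}.
\end{equation}

\subsection{Projection error}

The bound on $E_x$ grows like $1/\epsilon$, and this is the source of the $O(\sqrt{u_\ell})$ correction in~\cite{CY2026}. However, $E_x$ enters $B\T B$ only through $E_x\Sigma$, in which the growth cancels. Chen and Yang use this column scaling in their uniform-precision stability analysis~\cite[Appendix~A]{CY2026}; we apply it to the projection error.

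\begin{theorem}\label{thm:mp}
Suppose that $S$ embeds $\range(H)$ and that $G\succ0$. Put $a=\sqrt n\,\gamma_{n+2}$ and $\rho=2a+a^2+\gamma_{M+2}(1+a)^2$. Then
\begin{equation}\label{eq:mp}
 \norm{H-H\widehat P_r}_F^2\le\tau_{r+1}^2(H)+r\beta^2+2r\rho\norm{H}_F^2.
\end{equation}
If $S$ has bounded entries and $\epsilon=O(\sqrt{u_\ell}\norm{H}_F)$, the last two terms are $O(u_\ell)\norm{H}_F^2$.
\end{theorem}

\begin{proof}
Since $\Sigma$ is diagonal and positive, \eqref{eq:rounding} gives
\[
 |E_x\Sigma|\le\gamma_{n+2}|H||V|,\qquad
 |\Sigma E_g\Sigma|\le\gamma_{M+2}|X\Sigma|\T|X\Sigma|.
\]
Thus $X\Sigma=HV+E_x\Sigma$ with $\norm{E_x\Sigma}_F\le a\norm{H}_F$, and $\norm{\Sigma E_g\Sigma}_2\le\gamma_{M+2}(1+a)^2\norm{H}_F^2$. As $B\T B=V\Sigma G\Sigma V\T$, it follows that
\[
 \norm{B\T B-(HP)\T(HP)}_2
 =\norm{(X\Sigma)\T(X\Sigma)-(HV)\T(HV)+\Sigma E_g\Sigma}_2
 \le\rho\norm{H}_F^2.
\]
Also, $HH\T-(HP)(HP)\T=H(I-P)H\T\preceq\beta^2I$ by~\eqref{eq:beta}. Using~\eqref{eq:monotone} twice, and then $\sigma_i(B)=\norm{Bv_i}_2$ and $Pv_i=v_i$, we get for $i\le r$
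\[
 \sigma_i^2(H)-\beta^2\le\sigma_i^2(HP)
 \le\sigma_i^2(B)+\rho\norm{H}_F^2
 \le\norm{Hv_i}_2^2+2\rho\norm{H}_F^2.
\]
Now~\eqref{eq:excess} gives~\eqref{eq:mp}. The last claim holds because $\rho=O(u_\ell)$ and $d_s\le\gamma_{M+2}\norm{S}_F\norm{H}_F$.
\end{proof}

\subsection{The explicit estimate}

For a fixed precision, \eqref{eq:mp} need not be smaller than the explicit bound of~\cite[Theorem~5.1]{CY2026}, which keeps the factor $\eta^2$. We therefore prove that bound too. The rounding estimates below follow~\cite{CY2026}, written for vectors; \eqref{eq:key} replaces the perturbation lemma, the QR factorization and the bound on its inverse factor.

\begin{theorem}\label{thm:mp-explicit}
Suppose that $S$ embeds $\range(H)$, that $\epsilon>0$ and $d_s\le\epsilon/2$, and that
\[
 \theta:=4(1+\eta)\Bigl(\frac{3d_x}{\sqrt{1-\eta}}+d_x^2+d_g\Bigr)<1,
 \qquad
 \beta^2\le\frac{(\sigma_r(Y)-d_s)^2}{2(1+\eta)}.
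\]
Then $G\succ0$ and, with $\mu=\eta\beta+3\sqrt{1+\eta}\,d_s$,
\begin{equation}\label{eq:mp-explicit}
 \norm{H-H\widehat P_r}_F^2\le\frac{1+\theta}{1-\theta}\tau_{r+1}^2(H)+2r\mu^2.
\end{equation}
\end{theorem}

\begin{proof}
Let $x\in\range(P)$ and $y\in\ker(P)$. Since $\norm{E_sx}_2\le\frac\epsilon2\norm{x}_2\le\frac12\norm{Yx}_2$, we have $\frac12\norm{Yx}_2\le\norm{SHx}_2\le\frac32\norm{Yx}_2$. By~\eqref{eq:ose},
\begin{equation}\label{eq:retained}
 \epsilon\norm{x}_2\le\norm{Yx}_2\le2\sqrt{1+\eta}\norm{Hx}_2,
 \qquad
 \norm{Hx}_2\le\frac{3\norm{Yx}_2}{2\sqrt{1-\eta}}.
\end{equation}

We first compare $H$ with $HP$. From $\ip{Yx}{Yy}=0$ and~\eqref{eq:retained},
\begin{align*}
 \ip{SHx}{SHy}&=-\ip{E_sx}{Yy}-\ip{SHx}{E_sy}\\
 &\le d_s\bigl(\epsilon\norm{x}_2+\norm{SHx}_2\bigr)\norm{y}_2
 \le3\sqrt{1+\eta}\,d_s\norm{Hx}_2\norm{y}_2.
\end{align*}
Together with~\eqref{eq:inner} and~\eqref{eq:beta}, this proves~\eqref{eq:two} for the present $\beta$ and $\mu$. For unit $z$ we have $\norm{YPz}_2\le\sqrt{1+\eta}\norm{HPz}_2+d_s$, and $\sigma_r(YP)=\sigma_r(Y)>d_s$. By~\eqref{eq:monotone} and the hypothesis on $\beta$, it follows that $\sigma_r^2(HP)\ge2\beta^2$. Hence~\eqref{eq:key} gives
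\begin{equation}\label{eq:first}
 \sum_{i=1}^r\bigl(\sigma_i^2(H)-\sigma_i^2(HP)\bigr)\le2r\mu^2.
\end{equation}

Next we compare $HP$ with $B$. Take $x=Tw$ in~\eqref{eq:retained}, for which $\norm{Yx}_2=\norm{w}_2$. This gives $\norm{w}_2^2\le4(1+\eta)\norm{HTw}_2^2$ and $2\norm{HT}_2\le3/\sqrt{1-\eta}$, so
\[
 \bigl|w\T Gw-\norm{HTw}_2^2\bigr|
 \le\bigl(2\norm{HT}_2d_x+d_x^2+d_g\bigr)\norm{w}_2^2
 \le\theta\norm{HTw}_2^2.
\]
In particular $G\succ0$. Setting $w=\Sigma V\T z$ yields $(1-\theta)\norm{HPz}_2^2\le\norm{Bz}_2^2\le(1+\theta)\norm{HPz}_2^2$ for all $z$. With~\eqref{eq:monotone}, we obtain
\[
 (1-\theta)\norm{HP(I-\widehat P_r)}_F^2
 \le\norm{B(I-\widehat P_r)}_F^2
 =\tau_{r+1}^2(B)\le(1+\theta)\tau_{r+1}^2(HP).
\]
Apply~\eqref{eq:excess} to $HP$, and use $Pv_i=v_i$ and $\sigma_i(HP)\le\sigma_i(H)$, to get
\begin{equation}\label{eq:second}
 \sum_{i=1}^r\bigl(\sigma_i^2(HP)-\norm{Hv_i}_2^2\bigr)
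 \le\frac{2\theta}{1-\theta}\tau_{r+1}^2(H).
\end{equation}
Adding~\eqref{eq:first} and~\eqref{eq:second} and substituting in~\eqref{eq:excess} proves~\eqref{eq:mp-explicit}.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We proved the reconstruction bound of Chen and Yang for RP-HOSVD and RP-STHOSVD by evaluating each unfolding on one test vector per singular value. The quadratic dependence on the distortion comes from completing a square, and the factor $2$ is the value of $(1-\beta^2/\sigma^2)^{-1}$ at the boundary of their separation condition. The same inequality gives their explicit mixed-precision estimate. For the asymptotic mixed-precision bound, a column scaling suffices and leaves the tail energies with coefficient one.

\end{document}
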